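\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Capm}{cap}

\title{The Error of the Best Pseudo-Label: Minimax Limits for
Self-Training of Halfspaces under Massart Noise}
\author{Claude}
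\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training looks for a region on which its predictions can be trusted.
Hadjadj et al.\ (2021) base their analysis of halfspaces on finding a region
whose conditional error is close to the optimal error. We determine how
close any method can come when examples are uniform on the sphere of $\R^d$,
labels have Massart noise of mean at most $\alpha$, and $d\to\infty$. The
learner has $\ell$ labels and need only predict on a region of mass
$e^{-o(d)}$ of its own choice. For $\ell=o(d)$ we find the minimax error
exactly. It is attained by thresholding a margin, and it never falls below
$\alpha^{1/4+o(1)}$. For $\ell\sim Kd$ it is $\alpha^{\vartheta(K)+o(1)}$,
with an explicit exponent that increases from $1/4$ to $1$. Finally, coming
within $\epsilon\le\alpha$ of the optimal error takes
$\Theta\big(d(\alpha/\epsilon)\sqrt{\log(1/\alpha)}\big)$ labels. The lower
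bounds allow unlimited computation and unlimited unlabeled data.
\end{abstract}

\section{Introduction}

Self-training assigns pseudo-labels to the unlabeled examples of largest
unsigned margin and then retrains on them. It provably helps in certain
mixture models \cite{Frei}. Without a link between the marginal distribution
and the labels, the value of unlabeled data for learning a complete
classifier can be very limited \cite{BLP}. A single round of self-training,
however, asks for much less than a complete classifier. It needs to be right
only on a small region, which it is free to choose.

Such regions are central to learning halfspaces under Massart noise
\cite{MN}. The algorithm of \cite{DGT} repeatedly finds a region
$\{x:|\ip wx|\ge\gamma\}$ whose conditional error is close to the
\emph{pointwise} bound on the noise. Hadjadj, Amini, Louhichi and Deschamps
\cite{HALD} bring this idea to self-training with a stronger benchmark, the
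optimal misclassification error $\eta^*$. Their Claim~2.2 observes that some
pair $(w,\gamma)$ has conditional error at most $\eta^*$. Their
inequality~(4), which underlies both of their theorems, asserts that the
learned pairs reach $\eta^*$ up to an optimization error. No condition is
placed on the number of labels, and in several of their experiments it is
far below the dimension.

The closest studies concern prediction with abstention. In \cite{EW,WE} the
learner must agree with the best hypothesis on the accepted region, and the
question is how large that region can be. The computational complexity of
choosing a halfspace region under Gaussian marginals is studied in \cite{HJ}.
When the sample size is proportional to the dimension and the noise channel
is known, \cite{Bar} gives the Bayes-optimal error, and \cite{Cla} gives the
law of the Bayes-optimal confidence at a random test point under probit
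noise. To our knowledge, the minimax error on a freely chosen, possibly
vanishing region has not been determined.

In this paper we determine it for the uniform marginal. Let $\alpha$ bound
the mean noise, and let $\Risk$ be the minimax conditional error with $\ell$
labels on regions of mass at least $1/u$, where $u\to\infty$ and
$\log u=o(d)$. Our contribution has three parts.
\begin{center}
\begin{tabular}{cll}
\toprule
 & labels & $\Risk$ as $d\to\infty$\\
\midrule
$(a)$ & $\ell=o(d)$ & an exact function of $\lim\ell\log u/d$, which
decreases\\
 & & to a floor of order $\alpha^{1/4}\log^{-3/8}(1/\alpha)$\\
$(b)$ & $\ell\sim Kd$ & $\alpha^{\vartheta(K)+o(1)}$ as $\alpha\to0$, with
explicit $\vartheta(K)\in(\frac14,1)$\\
$(c)$ & $\ell\sim Kd$, $K\ge1$ & $\alpha\, e^{\Theta(\xi+\xi^2)}$ uniformly
in $K$, where $\xi=\sqrt{\log(1/\alpha)}/K$\\
\bottomrule
\end{tabular}
\end{center}
All upper bounds are attained by a single pair $(w,\gamma)$. The form of
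region used in \cite{HALD} is therefore the right one, but no algorithm can
give the guarantee claimed for it with few labels.

The fourth root has a simple explanation. With $o(d)$ labels, selection can
shift the true margin of the chosen point, but cannot reduce its variance.
Place the noise on normalized margins above $T$, so that
$\alpha\approx e^{-T^2/2}$. The learner must then aim a unit Gaussian at the
interval $(0,T)$, and it misses with probability about $e^{-T^2/8}$.

Section~\ref{sec2} gives the definitions and a general tool for lower bounds.
Section~\ref{sec3} presents the optimal rule for few labels.
Section~\ref{sec4} proves the three results, Section~\ref{sec5} applies them
to self-training, and Section~\ref{sec6} concludes.

\section{Framework and Notations}\label{sec2}

The marginal $\D_x$ is uniform on the unit sphere of $\R^d$, and
$h_w(x)=\sign\ip wx$. We write $N$ for a standard normal variable, with
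density $\varphi$ and distribution function $\Phi$, and put
$Q(z)=\Pb[|N|>z]$. The vector $G$ is standard Gaussian in $\R^d$, and $\chi$
has the law of $\|G\|$. Logarithms are natural.

\begin{definition}[Massart noise]
Let $0<\alpha<\eta<1/2$. A distribution $\D$ belongs to $\M$ if
$x\sim\D_x$ and the label $y$ is $h_{w^*}(x)$ flipped with probability
$\zeta(x)$, for some unit vector $w^*$ and some function $\zeta$ with
$0\le\zeta\le\eta$ and $\E\zeta(x)\le\alpha$.
\end{definition}

The optimal error is then $\eta^*=\E\zeta(x)\le\alpha$. The oracle of
\cite{HALD} allows all these distributions. Define $T$ and $a$ by
\[
\eta\,Q(T)=\alpha,\qquad a=a_0\big(1-2\eta e^{-T^2/2}\big),\qquad
a_0=\sqrt{2/\pi}.
\]
We assume throughout that $\alpha$ is small enough that $T\ge3$ and
$T^2\ge4\log(1/\eta)$. If a random variable $\zeta\in[0,\eta]$ has mean at
most $\alpha$ and $f\ge0$ is nondecreasing, then, whatever the dependence
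between $\zeta$ and $N$,
\begin{equation}\label{bath}
\E[\zeta f(|N|)]\le\alpha f(T)+\eta\,\E\big(f(|N|)-f(T)\big)_+
=\eta\,\E[f(|N|)\one_{|N|>T}].
\end{equation}

\subsection{Learning objective}

Let $S=(x_i,y_i)_{i\le\ell}$ be an i.i.d.\ sample from $\D$.

\begin{definition}[Selector]
A selector with budget $u$ is a randomized rule that maps $S$ to a point $X$
and a pseudo-label $\hat Y$, such that $\Pb[X\in A\mid S]\le u\,\D_x(A)$ for
every measurable $A$. Its \emph{error} is $\Pb[\hat Y\ne Y]$, where $Y$ is a
fresh label of $X$ under $\D$. Its \emph{corruption} is
$\Pb[\hat Y\ne h_{w^*}(X)]$. We denote by $\Risk$ and $\Risk^\circ$ the
infimum over selectors of the supremum over $\M$ of these two quantities.
\end{definition}

This covers two situations. A learner may return any classifier together
with any region of mass at least $1/u$. Drawing $X$ from that region gives a
selector whose error is the expected conditional error. A learner may also
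inspect $u$ unlabeled examples and pseudo-label one of them. This is a
selector by the union bound. Our upper bounds use the classifier $h_w$ on
the region $\{|\ip wx|\ge\gamma\}$, which we call the pair $(w,\gamma)$.

Unless stated otherwise, $\alpha$ and $\eta$ are fixed, $d\to\infty$, and
\[
t:=\log u\to\infty,\qquad t=o(d).
\]
We put $k=\lceil\sqrt{td}\,\rceil$, so that $t=o(k)$ and $k=o(d)$.

\subsection{Reduction to the law of one margin}

A \emph{profile} is a function $g:[0,\infty)\to[0,\eta]$ with
$\E g(|N|)\le\alpha$. In the \emph{Gaussian model} with profile $g$, the
target $w$ is uniform on the sphere, the $x_i$ are standard Gaussian, and
$y_i$ is $h_w(x_i)$ flipped with probability $g(|\ip w{x_i}|)$. Let
$\psi_g(m)=g(m)$ for $m>0$ and $\psi_g(m)=1-g(-m)$ for $m\le0$.

\begin{claim}\label{lift}
Given $w$, the normalized examples $(x_i/\|x_i\|,y_i)$ are drawn from a
member of $\M$. For every selector run on them there is a vector $X'$,
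independent of $w$ given $S$, whose density given $S$ is at most $2u$
relative to $\Nor(0,I)$. Given $(w,S)$, the error of the selector is
\[
\err(w,S)=\E[\psi_g(\ip w{X'})\mid w,S],
\]
and its corruption is $\Pb[\ip w{X'}<0\mid w,S]$.
\end{claim}

\begin{proof}
The flip probability on the sphere is $\zeta(x)=\E g(\chi|\ip wx|)$. Take
$X'=\chi\hat YX$ with a fresh $\chi$. The density bound follows from
$\Pb[X'\in A\mid S]\le\Pb[\chi X\in A\mid S]+\Pb[-\chi X\in A\mid S]$.
\end{proof}

Call $\sigma\in(0,1)$ \emph{admissible} if $\Pb[\dist(w,F)<\sigma]\to0$
uniformly over subspaces $F$ of dimension at most $k$ that are computed from
$S$ and independent randomness. The next lemma shows that selection then
leaves Gaussian noise of size $\sigma$ in the margin. The use of the chain
rule along a Gram--Schmidt basis comes from the gap-Hamming lower bound of
\cite{CR}; see also \cite{She}. Here we apply it to draws from the posterior.

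\begin{lemma}\label{rep}
Let $\sigma$ be admissible and let
$\Psi=\inf\{\E\psi_g(\mu+rN):\mu\in\R,\ \sigma\le r\le1\}$. For every
$\delta>0$ we have $\Pb[\err(w,S)<\Psi-\delta]\to0$, uniformly over
selectors. In particular, $\liminf\Risk\ge\Psi$.
\end{lemma}

\begin{proof}
Given $S$, draw $w_1,\dots,w_k$ independently from the posterior of $w$, and
independently of $X'$. Let $e_1,\dots,e_k$ be their Gram--Schmidt basis, and
let $r_j\le1$ be the distance from $w_j$ to the span of its predecessors.
Each $(w_j,S)$ has the law of $(w,S)$, and admissibility gives
$\max_j\Pb[r_j<\sigma]\to0$.

Condition on $S,w_1,\dots,w_k$ and put $U_j=\ip{e_j}{X'}$. Then
$\ip{w_j}{X'}=\mu_j+r_jU_j$, where $\mu_j$ is a function of
$U_1,\dots,U_{j-1}$. Let $D_j$ be the mean Kullback--Leibler divergence from
$\Nor(0,1)$ of the law of $U_j$ given $U_1,\dots,U_{j-1}$. The chain rule and
the density bound give $\sum_jD_j\le\log(2u)$. If $r_j\ge\sigma$, Pinsker's
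inequality gives $\err(w_j,S)\ge\Psi-\sqrt{D_j/2}$. At most
$\log(2u)/(2\delta^2)$ indices have $\sqrt{D_j/2}>\delta$. Averaging over $j$,
\[
\Pb[\err(w,S)<\Psi-\delta]\le\max_j\Pb[r_j<\sigma]
+\frac{\log(2u)}{2\delta^2k}\longrightarrow0.\qedhere
\]
\end{proof}

The proof is unchanged if $S$ also contains variables independent of the
target and the labeled data, such as an unlabeled sample or a random seed.
The lemma therefore bounds the conditional error of the region that a
semi-supervised learner actually returns.

\section{Margin Selection with Few Labels}\label{sec3}

For the profile $g^*(z)=\eta\one_{z>T}$, the error at a margin of law
$\Nor(\mu,1)$ is
\begin{equation}\label{defL}
L(\mu)=\E\psi_{g^*}(\mu+N)=\Phi(-\mu)+\eta\big(\Phi(\mu-T)-\Phi(-\mu-T)\big).
\end{equation}
We have $L'(\mu)=\varphi(\mu)\big(2\eta e^{-T^2/2}\cosh(\mu T)-1\big)$. Define
$\mu^*>0$ by
\[
\cosh(\mu^*T)=e^{T^2/2}/(2\eta).
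\]
On $[0,\mu^*]$ the function $L$ decreases from $1/2$, and afterwards it
increases to $\eta$. Also $L(-\mu)=1-L(\mu)\ge1/2$ for $\mu\ge0$. From
$e^z/2\le\cosh z\le e^z$ we get $T/2\le\mu^*\le T/2+\log(1/\eta)/T\le3T/4$.
Up to factors depending on $\eta$, it follows that
\begin{equation}\label{floor}
L(\mu^*)\asymp e^{-T^2/8}/T\asymp\alpha^{1/4}\log^{-3/8}(1/\alpha).
\end{equation}

Algorithm~1 uses the averaging direction \cite{Ser} with a random threshold.
Write $\Capm(c)=\D_x\{x:\ip vx\ge c\}$, which is the same for all unit
vectors $v$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1. Averaging with a random margin threshold}\\[3pt]
\textbf{Input:} $S$, the budget $u$, and a parameter $0<s<\sqrt\ell$.
\begin{enumerate}
\item Draw independent copies $\chi_i$ of $\chi$. Set $z_i=y_i\chi_ix_i$,
$V=\ell^{-1/2}\sum_iz_i$, $v=V/\|V\|$ and $\rho=s/\sqrt\ell$.
\item Let $\widetilde X=\rho V+\sqrt{1-\rho^2}\,G$. Let $p(\ip vx)$ be the
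density of $\widetilde X/\|\widetilde X\|$ given $V$, relative to $\D_x$.
\item Draw $\Gamma\in[-1,1]$ from the law $\Capm(c)\,dp(c)$, with an atom of
mass $p(-1)$ at $-1$.
\item Set $\gamma=\Gamma$ if $\Gamma\ge0$ and $\Capm(\Gamma)\ge1/u$.
Otherwise set $\gamma=0$.
\end{enumerate}
\textbf{Output:} the pair $(v,\gamma)$.
\end{minipage}}
\end{center}

In polar coordinates,
\[
p(c)\propto\int_0^\infty r^{d-1}
\exp\Big(-\frac{r^2-2\rho r\|V\|c}{2(1-\rho^2)}\Big)dr,
\]
which increases with $c$. Hence $p(c)=p(-1)+\int\one_{c'\le c}\,dp(c')$
expresses the density as a mixture of uniform laws on caps. Step~3 therefore
defines a probability law, and a uniform point of $\{\ip vx\ge\Gamma\}$ has
exactly the law of $\widetilde X/\|\widetilde X\|$.

Fix $\D\in\M$, extend $\zeta$ to be constant along rays, and define
\[
\beta(z)=h_{w^*}(z)\big(1-\zeta(z)-\zeta(-z)\big),\qquad b=\E[\beta(G)G].
\]
The function $\beta$ is odd, $|\beta|\le1$, and $\|b\|\le a_0$. Each $z_i$ has
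density $1+\beta$ relative to $\Nor(0,I)$. The selector given by a pair has
error $\frac12(1-\E\beta(\hat YX))$, and $\hat YX$ is uniform on the positive
cap. The following lemma identifies the law of this point.

\begin{lemma}\label{tv}
Let $\ell=o(d)$ and $\ell t/d\to\lambda\in(0,\infty]$, and fix
$0<s<\sqrt{2\lambda}$. For Algorithm~1, the total variation distance between
$\hat YX$ and the direction of $sb+G$ tends to $0$, uniformly over $\M$.
\end{lemma}

\begin{proof}
The assumptions imply $\ell\to\infty$, $\rho\to0$ and $\rho\sqrt d\to\infty$.

We first show that $\gamma=\Gamma$ with probability tending to one. The
density of $V$ is at most $2^\ell=e^{o(d)}$ relative to $\Nor(0,I)$, so
$\|V\|^2/d\to1$ in probability. The cosine
$c=\ip v{\widetilde X}/\|\widetilde X\|$ then satisfies $c/\rho\to1$ in
probability. In the mixture above $\Gamma\le c$, so
$\Pb[\Gamma>(1+\delta)\rho]\to0$ for each $\delta>0$. One coordinate on the
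sphere has density of order $\sqrt d\,(1-c^2)^{(d-3)/2}$. Integrating over an
interval of length $1/\sqrt d$ gives
\[
-\log\Capm((1+\delta)\rho)\le(1+o(1))(1+\delta)^2s^2d/(2\ell),
\]
which is below $t$ for small $\delta$ and large $d$. If $\Gamma<0$, the cap
contains a hemisphere, and $c\le\rho/2$ has conditional probability at least
$1/4$ for large $d$. Hence $\Pb[\Gamma<0]\le4\Pb[c\le\rho/2]\to0$.

Next write $\widetilde X=\frac s\ell\sum_iz_i+\sqrt{1-\rho^2}\,G$, and replace
the $z_i$ one at a time by independent $\Nor(b,I)$ vectors. The final law is
$\Nor(sb,I)$. To bound one replacement, discard the other summands, which can
only increase the distance, and rescale. The two densities become the images
of $1+\beta$ and $e^{\ip b\cdot-\|b\|^2/2}$ under the Ornstein--Uhlenbeck
operator with a correlation $r$ satisfying $r^2\le s^2/(\ell^2(1-\rho^2))$.
These two functions have the same Hermite coefficients in degrees $0$ and
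$1$, and their $L^2$ distance is at most $1+(e^{2/\pi}-1)^{1/2}<2$. The
operator multiplies degree $j$ by $r^j$. Each replacement thus costs at most
$r^2$ in total variation, and the total is at most $\rho^2/(1-\rho^2)\to0$.
\end{proof}

The noise can both lengthen $b$ and turn it away from $w^*$. We show that
neither effect makes it more harmful than $g^*$.

\begin{lemma}\label{worst}
We have $\ip b{w^*}\ge a$. If $0<sa\le\mu^*$, then
$\frac12\big(1-\E\beta(sb+G)\big)\le L(sa)$.
\end{lemma}

\begin{proof}
By \eqref{bath},
$\ip b{w^*}=a_0-2\E[\zeta(G)|\ip{w^*}G|]\ge a_0-4\eta\varphi(T)=a$. Put
$\Delta=\|b\|-a$ and $\mu=s\|b\|$, and let $\theta$ be the angle between $b$
and $w^*$. Since $T\ge3$ and $\mu^*\le3T/4$,
\[
a\ge0.78,\qquad0\le\Delta\le0.01,\qquad\mu\le T,\qquad
\tan^2\theta\le\frac{\|b\|^2-a^2}{a^2}\le3\Delta.
\]
For $z>0$ let $e(z)=\frac12\big(1-\E[\beta(G)\mid\ip bG=z\|b\|]\big)$. Then
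$0\le e(z)\le\eta+\Phi(-z\cot\theta)$. Call $E$ the quantity to be bounded.
As $\beta$ is odd,
\[
E-L(\mu)=\int_0^\infty(e-g^*)\,J\,z\varphi\,dz,\qquad
\Delta=-4\int_0^\infty(e-g^*)\,z\varphi\,dz,
\]
where
\[
J(z)=\frac{\varphi(z-\mu)-\varphi(z+\mu)}{z\varphi(z)}
=2e^{-\mu^2/2}\,\frac{\sinh(\mu z)}z
\]
is increasing. The product $(e-g^*)(J-J(T))$ is nonpositive for $z\le T$, and
at most $\Phi(-T\cot\theta)J$ for $z>T$. Moreover
$\int_0^\infty Jz\varphi\,dz=\Phi(\mu)-\Phi(-\mu)\le\mu$. Therefore
\[
E-L(\mu)\le\mu\,\Phi(-T\cot\theta)-J(T)\Delta/4.
\]
Three estimates finish the proof. First,
$\Phi(-T\cot\theta)\le e^{-1/\Delta}\le2\Delta^2\le0.02\Delta$, where the left
side is $0$ if $\Delta=0$. Second, the function
$f(x)=\log(\sinh\sqrt x/\sqrt x)=\sum_{n\ge1}\log(1+x/(\pi n)^2)$ is concave
with $f(0)=0$. Hence $f(\mu^2T^2)\ge(\mu/T)^2f(T^4)\ge\mu^2/2$, which says
that $J(T)\ge2\mu$. Third, $L'\le(\varphi(0)+\varphi(3))/2\le0.21$ on
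$[0,\infty)$, so $L(\mu)-L(sa)\le0.21s\Delta\le0.27\mu\Delta$. Together these
give $E-L(sa)\le(0.02-0.5+0.27)\mu\Delta\le0$.
\end{proof}

\section{Least Favorable Noise and Minimax Guarantees}\label{sec4}

We now state our first result, which shows that Algorithm~1 is
asymptotically minimax when there are few labels.

\begin{theorem}\label{few}
If $\ell=o(d)$ and $\ell\log u/d\to\lambda\in(0,\infty]$, then
\[
\Risk\to L\big(\min\{\mu^*,a\sqrt{2\lambda}\}\big)\qquad\text{and}\qquad
\Risk^\circ\to\Phi\big(-a\sqrt{2\lambda}\big).
\]
\end{theorem}

The lower bound rests on a limit to how far selection can shift the margin.
Let $P$ be the orthogonal projection onto the span of $x_1,\dots,x_\ell$.

\begin{lemma}\label{shift}
Suppose that $\lambda<\infty$. In the Gaussian model with profile $g^*$,
$\Pb[\ip{Pw}{X'}>a\sqrt{2\lambda}+\delta]\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $Z$ be the matrix with rows $y_ix_i$, and put $A=ZZ^\top$ and $m=Zw$. The
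coordinates of $m$ are i.i.d.\ and independent of $w$. They have mean $a$,
and $|m_i|$ has the law of $|N|$. The signs $y_i$ are independent of $(w,Z)$.

We first bound the mutual information $I(m;S)$. Given $m$, the law of $Z$ is
invariant under rotations of $\R^d$, so $I(m;S)=I(m;A)$. Also
$A=mm^\top+A_0$, where $A_0$ is an independent Wishart matrix with $d-1$
degrees of freedom. Put $n=d-\ell$. The density of $A_0$ is proportional to
$\det(A_0)^{(n-2)/2}e^{-\tr A_0/2}$, and for fixed $m$ the ratio
$\|m\|^2/(m^\top A_0^{-1}m)$ is a chi-squared variable $\chi_n^2$ with $n$
degrees of freedom. The divergence of the law of $mm^\top+A_0$ from that of
$A_0$ is thus
\[
\frac{\|m\|^2}2-\frac{n-2}2\,\E\log\Big(1+\frac{\|m\|^2}{\chi^2_n}\Big)
\le\frac{\|m\|^2}n+\frac{\|m\|^4}{4n},
\]
by Jensen's inequality and $\log(1+x)\ge x-x^2/2$. Averaging over $m$ gives
$I(m;S)=O(\ell^2/d)$.

Let $\tilde m=m-a\one$ and $\Lambda=\E[\tilde m\tilde m^\top\mid S]$, so that
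$\E\tr\Lambda\le\ell$. The coordinates of $\tilde m$ are independent, centered
and sub-Gaussian. There is therefore an absolute $c_0>0$ with
$\E e^{c_0\ip{\tilde m}e^2}\le2$ for every fixed unit vector $e$. Apply the
Donsker--Varadhan inequality with $e$ the top eigenvector of $\Lambda$. It
gives $c_0\E\|\Lambda\|\le I(m;S)+\log2=o(\ell)$.

Now $Pw=aZ^\top A^{-1}\one+Z^\top A^{-1}\tilde m$. The matrix $A$ has the
spectrum of the Gram matrix of the $x_i$, so $\|A/d-I\|\to0$ in probability.
The first term is thus a function of $S$ of norm $(a+o(1))\sqrt{\ell/d}$. By
the density bound, the component of $X'$ along it exceeds $\sqrt{2t}+1$ with
probability at most $2e^{-\sqrt{2t}}$. This term contributes at most
$a\sqrt{2\lambda}+o(1)$ in probability.

For the second term let $\Sigma=Z^\top A^{-1}\Lambda A^{-1}Z$. We have
$\E\exp\big(G^\top\Sigma G/(4\|\Sigma\|)\big)\le
\exp\big(\tr\Sigma/(2\|\Sigma\|)\big)$. Jensen's inequality and the density
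bound give
\[
\E[\ip{Z^\top A^{-1}\tilde m}{X'}^2\mid S]=\E[X'^\top\Sigma X'\mid S]
\le2\tr\Sigma+4\|\Sigma\|\log(2u).
\]
On the event $A\succeq(d/2)I$ this is at most
$(4\tr\Lambda+8\|\Lambda\|\log(2u))/d$, whose mean is
$O(\ell/d)+o(\ell t/d)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
For the upper bounds apply Lemmas~\ref{tv} and~\ref{worst}. Letting $sa$
increase to $\min\{\mu^*,a\sqrt{2\lambda}\}$ bounds the error. The corruption
is at most $\Phi(-sa)+o(1)$, and here we let $s$ increase to $\sqrt{2\lambda}$.

For the lower bounds use the Gaussian model with $g^*$. The likelihood depends
on $w$ only through $Pw$. Given $(S,Pw,X')$, the vector $w-Pw$ is therefore
uniform on the sphere of radius $(1-\|Pw\|^2)^{1/2}$ in $\ker P$. We have
$\E\|Pw\|^2=\ell/d\to0$. Also $\|X'-PX'\|^2/(d-\ell)\to1$ in probability,
because a fixed deviation has Gaussian probability $e^{-\Omega(d)}$ and
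$u=e^{o(d)}$. Hence the conditional law of $\ip{w-Pw}{X'}$ approaches
$\Nor(0,1)$ in total variation, in probability. The average error of any
selector is then $\E L(\ip{Pw}{X'})+o(1)$, and its average corruption is
$\E\Phi(-\ip{Pw}{X'})+o(1)$. The result follows from the shape of $L$ and,
when $\lambda<\infty$, from Lemma~\ref{shift}.
\end{proof}

We turn to $\ell$ proportional to $d$. Let $M=\varphi/\Phi$, and define
$q=q(K)\in(0,1)$ by
\begin{equation}\label{defq}
K=\sqrt{\frac\pi2}\;\frac{q}{\sqrt{1-q}\;\E M(\sqrt q\,N)}.
\end{equation}
Since $-1\le M'\le0$ and $M(z)\ge(-z)_+$, we have
$\frac d{dr}\E M(rN)\le\E(-N)_+\le\E M(rN)/r$. Thus $\E M(rN)/r$ is
nonincreasing, and the right side of \eqref{defq} increases strictly from $0$
to $\infty$. So $q(K)$ is well defined and continuous, and it increases from
$0$ to $1$. Below, $o_\alpha(1)$ denotes a quantity that does not depend on
$d$ and tends to $0$ as $\alpha\to0$ with $\eta$ and $K$ fixed.

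\begin{theorem}\label{prop}
If $\ell/d\to K\in(0,\infty)$, then both $\liminf\Risk$ and $\limsup\Risk$
equal $\alpha^{\vartheta+o_\alpha(1)}$, where
\[
\vartheta=\begin{cases}\dfrac1{4(1-q)}&\text{if }q<1/2,\\[8pt]
q&\text{if }q\ge1/2.\end{cases}
\]
\end{theorem}

The proof uses the known overlap of the noiseless perceptron.

\begin{lemma}[From \cite{Bar}, Theorem 2]\label{bar}
Let $W,x_1,\dots,x_\ell$ be independent standard Gaussian vectors with
$\ell/d\to K$, and let $S^\circ=(x_i,\sign\ip W{x_i})_{i\le\ell}$. Let $W'$ be
drawn from the posterior of $W$ given $S^\circ$. If
\[
f(x)=\frac{x+\log(1-x)}2
+2K\,\E\Big[(\Phi\log\Phi)\Big(\sqrt{\tfrac x{1-x}}\,N\Big)\Big]
\]
has a unique maximizer on $[0,1)$, then $|\ip W{W'}|/d$ converges to it in
probability.
\end{lemma}

Gaussian integration by parts gives
\[
f'(x)=-\frac x{2(1-x)}+\frac{K\,\E M(\sqrt x\,N)}{\sqrt{2\pi(1-x)}},
\]
so the maximizer is unique and equals $q$. We deduce that a few flipped
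labels reveal little beyond the noiseless posterior mean. Put $w=W/\|W\|$ and
$\bar w=\E[W\mid S^\circ]/\sqrt d$. Let $H$ be the binary entropy of
$2\alpha$, and let $\varepsilon=2\sqrt{KH}$.

\begin{lemma}\label{stab}
Both $\|\bar w\|^2$ and $\ip w{\bar w}$ converge to $q$ in probability. Let
$F(y')$ be a subspace of dimension at most $k$, computed from the $x_i$, a
label vector $y'$ and independent randomness. With probability tending to
one, uniformly in the rule $F$,
\[
\|P_{F(y')}(w-\bar w)\|\le2\varepsilon
\]
for all $y'$ within Hamming distance $2\alpha\ell$ of the noiseless labels.
Here $P_F$ is the orthogonal projection onto $F$.
\end{lemma}

\begin{proof}
Given $S^\circ$, the vector $W$ is a Gaussian restricted to a convex cone. By
Caffarelli's theorem \cite{Caf}, such a law is a $1$-Lipschitz image of
$\Nor(0,I)$. Its covariance is therefore at most $I$, and it satisfies
Gaussian concentration. Also $\|\bar w\|\le1$. So $\ip W{W'}/d$ and
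$\ip W{\bar w}/\sqrt d$ have conditional mean $\|\bar w\|^2$ and conditional
variance at most $3/d$. The first statement follows from Lemma~\ref{bar} and
$\|W\|/\sqrt d\to1$.

Given $S^\circ$ and the randomness, each $F(y')$ is fixed. Hence
$\|P_{F(y')}(W/\sqrt d-\bar w)\|$ exceeds $\sqrt{k/d}+\varepsilon$ with
probability at most $e^{-\varepsilon^2d/2}=e^{-2KHd}$. There are at most
$e^{\ell H}$ vectors $y'$, and a union bound concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{prop}]
For every member of $\M$, at most $2\alpha\ell$ labels are flipped with
probability tending to one. We use repeatedly that
$Q(cT)=\alpha^{c^2+o_\alpha(1)}$ for $c>0$.

\emph{Lower bound.} Let $\tau=\min\{1,\sqrt{(1-q)/q}\}$ and
$p=\alpha/Q(\tau T)\le\eta$, and take $g(z)=p\one_{z>\tau T}$. By
Lemma~\ref{stab}, for small $\alpha$ the value
$\sigma=(1-(\sqrt q+3\varepsilon)^2)^{1/2}$ is admissible, and
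$\sigma=\sqrt{1-q}-o_\alpha(1)$. Let $r\ge\sigma$ and $\nu=\mu/r$. Comparing
$\nu$ with $\sqrt\vartheta\,T$,
\[
\E\psi_g(\mu+rN)\ge\tfrac12\Phi(-\nu)+p\,\Phi\Big(\nu-\frac{\tau T}\sigma\Big)
\ge\min\Big\{\tfrac12\Phi(-\sqrt\vartheta\,T),\;
p\,\Phi\Big(\sqrt\vartheta\,T-\frac{\tau T}\sigma\Big)\Big\}.
\]
As powers of $\alpha$, the two terms have limiting exponents $\vartheta$ and
$1-\tau^2+(\tau/\sqrt{1-q}-\sqrt\vartheta)^2$. The latter equals $\vartheta$
in both cases of the definition. Lemma~\ref{rep} gives the bound.

\emph{Upper bound: the direction.} Hold out the last
$\lceil\sqrt H\ell\rceil$ examples. Consider all labelings of the others that
differ from the observed one in at most $2\alpha\ell$ places and are realized
by a nonempty open cone of weight vectors. Each gives a candidate, the
normalized Gaussian centroid of its cone. Let $v$ be the candidate with the
fewest mistakes on the held-out set. Break ties by a fixed order on
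labelings, and take $v=x_1$ if there is no candidate.

This rule commutes with rotations, so Lemma~\ref{stab} applies to it for each
fixed target $w^*$. The following statements hold with probability tending to
one, uniformly over $\M$. The noiseless labeling gives a candidate, whose
inner product with $w^*$ tends to $q((1-\sqrt H)K)^{1/2}$. There are at most
$e^{\ell H}$ candidates, so by Hoeffding's inequality all their errors are
estimated within $H^{1/4}$. The error of a halfspace is within $\alpha$ of
its angle to $w^*$ divided by $\pi$. Hence
$\ip v{w^*}\ge\sqrt q-o_\alpha(1)$. Lemma~\ref{stab} with $F=\R v$ then gives
$\ip v{\bar w}\ge\sqrt q-o_\alpha(1)$. Writing $v_0=\bar w/\|\bar w\|$, we
conclude that $\|v-v_0\|\le\varepsilon'$ for some positive
$\varepsilon'=o_\alpha(1)$.

\emph{Upper bound: the threshold.} Return $(v,\gamma/\sqrt d)$, where
$\gamma=T/(2\sqrt q)$ if $q<1/2$ and $\gamma=T\sqrt{1-q}$ otherwise. The mass
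of the region tends to $Q(\gamma)$, so it eventually exceeds $1/u$. If
$\theta$ is the angle between $v$ and $w^*$, the conditional probability that
$h_v\ne h_{w^*}$ is at most $\Phi(-\gamma\cot\theta)+o(1)$. Since
$\cot^2\theta\ge q/(1-q)-o_\alpha(1)$, this is at most
$\alpha^{\vartheta+o_\alpha(1)}$.

It remains to bound the conditional probability of a flip. If $q\ge1/2$, it is
at most $\alpha/Q(\gamma)=\alpha^{q+o_\alpha(1)}$ in the limit. Let $q<1/2$
and $\gamma'=(1-\sqrt{\varepsilon'})\gamma$. Each point of the region
satisfies $\sqrt d|\ip{v_0}x|\ge\gamma'$ or
$\sqrt d|\ip{v-v_0}x|\ge\sqrt{\varepsilon'}\gamma$. The second set has
limiting mass at most $Q(\gamma/\sqrt{\varepsilon'})\le\alpha Q(\gamma)$ for
small $\alpha$.

For the first set, the law of $v_0$ is invariant under rotations fixing
$w^*$, and $\ip{v_0}{w^*}\to\sqrt q$. A point with $\sqrt d\ip{w^*}x=m$
therefore lies in it with probability tending to
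$\Pb[|\sqrt q\,m+\sqrt{1-q}\,N|\ge\gamma']$, uniformly for bounded $m$. This
limit increases with $|m|$. Let $N_1,N_2$ be standard normal with correlation
$\sqrt q$. By \eqref{bath}, the expected flipped mass of the first set is in
the limit at most
\[
\eta\,\Pb[|N_1|>T,\ |N_2|\ge\gamma']
\le4\eta\exp\Big(-\frac{T^2+\gamma'^2-2\sqrt q\,T\gamma'}{2(1-q)}\Big)
=\alpha^{\frac1{4q(1-q)}+o_\alpha(1)}.
\]
Here we applied the Gaussian tail bound to
$\pm(T-\sqrt q\gamma')N_1\pm(\gamma'-\sqrt qT)N_2$, whose two coefficients are
positive for small $\alpha$. Dividing by
$Q(\gamma)=\alpha^{1/(4q)+o_\alpha(1)}$ leaves the exponent $1/(4(1-q))$.
\end{proof}

An exponent cannot describe the final approach of $\Risk$ to $\alpha$. Our
last theorem does so with bounds that are uniform in $K$. The constants are
not optimized.

\begin{theorem}\label{many}
There is $\alpha_0(\eta)>0$ such that the following holds for
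$\alpha\le\alpha_0$. If $\ell/d\to K\in[1,\infty)$ and
$\xi=\sqrt{\log(1/\alpha)}/K$, then
\[
\frac\alpha{Q(\xi/240)}\le\liminf\Risk\le\limsup\Risk\le
\frac\alpha{Q\big(2000\,\xi/(1-2\eta)^3\big)}.
\]
\end{theorem}

Since $\log(1/Q(z))\asymp z+z^2$, this is part $(c)$ of the introduction.

\begin{proof}
\emph{Lower bound.} The profile has a clean band near the boundary, followed
by a thin band of doubled noise. Let $\sigma=1/(60K)$,
$B=\frac12\sqrt{\log(1/\alpha)}$ and $p=\alpha/Q(\sigma(B-1))$, and set
\[
g=0\text{ on }[0,\sigma B],\qquad g=2p\text{ on }(\sigma B,\sigma(B+1)],\qquad
g=p\text{ elsewhere.}
\]
We have $p\le\alpha/Q(B)=\alpha^{7/8-o_\alpha(1)}$. So for $\alpha\le\alpha_0$
and all $K\ge1$,
\[
B\ge2,\qquad2p\le\eta,\qquad pBe^{(B+1)(B+3)}\le1/2.
\]
As $\varphi$ decreases on $[0,\infty)$, we have
$\E g(|N|)\le pQ(\sigma(B-1))=\alpha$. Thus $g$ is a profile.

We check that $\sigma$ is admissible. Given the $x_i$, the law of the labels
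depends only on the cell containing $w$ in an arrangement of $5\ell$ affine
hyperplanes. There are at most $(5e\ell/d)^d$ cells, and within a cell $F$ is
independent of $w$. A uniform unit vector lies within $\sigma$ of a fixed
$k$-dimensional subspace with probability at most
$(e\sigma^2d/(d-k))^{(d-k)/2}$ \cite[Lemma~2.2]{DG}, which is at most
$(2\sigma)^{d-k}$ for large $d$. Summing over cells,
$\Pb[\dist(w,F)<\sigma]\le(e/6+o(1))^d\to0$.

Now let $U=(\mu+rN)/\sigma$ with $r\ge\sigma$. Its density $f$ satisfies
$-1\le(\log f)''\le0$, and
\[
\E\psi_g(\sigma U)-p\ge\tfrac12\Pb[-1<U\le0]-p\,\Pb[0<U\le B]
+p\,\Pb[B<U\le B+1].
\]
If $(\log f)'(B+1)\ge1$, then $\Pb[U\le B]\le f(B)\le\Pb[B<U\le B+1]$.
Otherwise $(\log f)'\le B+3$ on $[-1,B]$, and so
$\Pb[0<U\le B]\le Be^{(B+1)(B+3)}\Pb[-1<U\le0]$. In both cases
$\E\psi_g(\sigma U)\ge p$. Since $\sigma(B-1)\ge\xi/240$, Lemma~\ref{rep}
gives the lower bound.

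\emph{Upper bound.} Let $\kappa=1-2\eta$, $\theta=700/(\kappa^3K)$ and
$\gamma=\theta\sqrt{2\log(1/\alpha)}$. It suffices to prove the bound
$\alpha/Q(2\gamma)$. This exceeds $1$ if $\theta>\pi/2$, so assume
$\theta\le\pi/2$.

We use empirical risk minimization over a net, a standard device (see
\cite{Zhi}). Let $v$ minimize the training error over a maximal set of unit
vectors with pairwise angles at least $\delta=100\pi d/(\kappa^2\ell)$. Let
$w_0$ be a net point within angle $\delta$ of $w^*$. For a net point at angle
$\omega\ge2\delta/\kappa$ from $w^*$, let $D$ be its zero-one loss minus that
of $w_0$. Then $\E D\ge\kappa\omega/(2\pi)$ and $\E D^2\le2\omega/\pi$, so
$\E e^{-\kappa D/8}\le1-\kappa^2\omega/(32\pi)$. If $\omega\ge j\delta$, this
point is chosen with probability at most $e^{-3jd}$. By a volume bound, at
most $(1+\pi(j+1))^d\le e^{2jd}$ net points have $\omega<(j+1)\delta$. Summing
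over $j\ge1$, the angle between $v$ and $w^*$ is at most
$2\delta/\kappa\le\theta$ with probability tending to one.

Return $(v,\gamma/\sqrt d)$. Project $\sqrt d\,x$ on the plane of $v$ and
$w^*$. If $x$ is in the region and $h_v(x)\ne h_{w^*}(x)$, the projection lies
in a double wedge of angle at most $\theta$ and has length at least
$\gamma/\theta$. The limiting probability of this is at most
$(\theta/\pi)e^{-\gamma^2/(2\theta^2)}=\alpha\theta/\pi$. With probability
tending to one, the conditional error is thus at most
\begin{equation}\label{upper}
\frac{\eta^*+\alpha\theta/\pi}{Q(\gamma)}+o(1).
\end{equation}
Finally, $Q$ is log-concave with $Q(0)=1$ and $Q'(0)=-a_0$. Hence
$1+\theta/\pi\le e^{a_0\gamma}\le1/Q(\gamma)$ and $Q(2\gamma)\le Q(\gamma)^2$,
which gives the bound $\alpha/Q(2\gamma)$.
\end{proof}

\section{Consequences for Self-Training}\label{sec5}

\paragraph{The guarantee for one pair.} Consider a learner with $\ell$ labels
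and any amount of unlabeled data. Say that it is \emph{$\epsilon$-accurate}
if, for every $\D\in\M$, with probability at least $1/2$ it returns a
classifier and a region of mass at least $1/u$ on which the conditional error
is at most $\eta^*+\epsilon$. This is inequality~(4) of \cite{HALD}, for
regions that are not exponentially small.

\begin{corollary}\label{cor}
For all large $d$ the following hold.
\begin{enumerate}
\item[(i)] If $\ell=o(d)$, no learner is $\epsilon$-accurate for a fixed
$\epsilon<L(\mu^*)-\alpha$.
\item[(ii)] For $\alpha$ small enough and fixed $0<\epsilon\le\alpha$, the
least number of labels of an $\epsilon$-accurate learner is
$\Theta\big(d\,(\alpha/\epsilon)\sqrt{\log(1/\alpha)}\big)$, with constants
depending only on $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replace any region of mass below $1/u$ by the whole sphere, so that the
learner defines a selector. For (i) use $g^*$. As in the proof of
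Theorem~\ref{few}, $\E\|Pw\|^2=\ell/d$ and $w-Pw$ has a uniform direction in
$\ker P$. Thus $\E\|P_F(w-Pw)\|^2\le k/(d-\ell)$, and every $\sigma<1$ is
admissible. As $\sigma\to1$ we have $\Psi\to L(\mu^*)$, and Lemma~\ref{rep}
applies.

For (ii), the lower bound of Theorem~\ref{many} comes from Lemma~\ref{rep}, so
it holds with probability tending to one. It is at least
$\alpha(1+a_0\xi/240)$. This exceeds $\alpha+\epsilon$ when
$K=\max\{1,c(\alpha/\epsilon)\sqrt{\log(1/\alpha)}\}$ with $c$ and $\alpha$
small, and fewer labels cannot help. Conversely, \eqref{upper} exceeds
$\eta^*$ by at most $\alpha/Q(2\gamma)-\alpha+o(1)$. This is below $\epsilon$
when $\xi$ is a small multiple of $\epsilon/\alpha$.
\end{proof}

Inequality~(4) of \cite{HALD} therefore needs a statistical term that no
amount of optimization removes, and Section~\ref{sec4} gives the least
possible size of that term. For example, take $\eta=0.4$ and $T=3$. The
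optimal error is then about $0.11\%$, while $L(\mu^*)\approx8.2\%$.

Selection does save labels. Error $\eta^*+\epsilon$ on the whole sphere needs
$\Omega(d/\epsilon)$ labels even without noise \cite{Long}, and the net
estimator above matches this. Choosing the region multiplies that cost by
$\Theta(\alpha\sqrt{\log(1/\alpha)})$.

\paragraph{The corruption of pseudo-labels.} The non-degradation argument of
\cite[Theorem~4.4]{HALD} takes the corruption of the pseudo-labeled set to be
close to $\eta^*$. A random member of any nonempty pseudo-labeled subset of
$u$ unlabeled examples is a selector, however many rounds produced it. Under
the assumptions of Theorem~\ref{few}, the expected fraction of wrong
pseudo-labels is therefore at least $\Phi(-a\sqrt{2\lambda})-o(1)$ in the
worst case. Letting $\lambda\to0$, it is at least $1/2-o(1)$ when $u$ is
polynomial in $d$ and $\ell=o(d/\log d)$.

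\paragraph{The size of the region.} The condition $\log u=o(d)$ cannot be
dropped. Draw $X$ uniformly within angle $\theta$ of $x_1$ and set
$\hat Y=y_1$, as in the nearest neighbor rule \cite{CH}. This needs
$u\le(C/\theta)^d$ for an absolute constant $C$. Both $x_1$ and $X$ are
uniform on the sphere, so the error is at most $2\alpha+\theta/\pi$ with a
single label.

\section{Conclusion}\label{sec6}

We have determined how reliable the most confident predictions of a
semi-supervised learner of halfspaces can be under Massart noise. With a
sublinear number of labels the minimax error has an exact limit, which stays
near the fourth root of the optimal error or above it. A linear number of
labels raises the exponent along an explicit curve, and a constant multiple
of the optimal error needs order $d\sqrt{\log(1/\alpha)}$ labels. A threshold
on the unsigned margin attains each bound.

The lower bounds apply to every distribution-free guarantee. The matching
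upper bounds are specific to the uniform marginal, and the estimators used in
Theorems~\ref{prop} and~\ref{many} take exponential time. It remains open
whether the exponent $\vartheta(K)$ can be reached in polynomial time, and how
the error moves from $\alpha^{1/4}$ to order $\alpha$ when $\log u$ is
proportional to $d$.

\end{document}
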